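\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newsiamremark{assumption}{Assumption}
\newcommand{\bE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\headers{Second-order flows with random initial data}{}
\title{Second-Order Flows for Escaping Local Minimizers via Random Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order flows have been observed to reach lower energies than gradient flows. We prove two results of this kind for spatially discretized, time-continuous flows on a periodic box, with randomness only in the initial data. The first concerns dimensions $d\ge2$, a positive definite second-order operator, and a potential that differs from a convex one of bounded curvature by a term of size $\delta$ and slope $g$. For thermal Gaussian data of fixed amplitude, subcritical damping, and $N$ grid points per direction, the expected final energy exceeds the global minimum by $O(\sqrt\delta+g/N)$, up to powers of $\log N$. For a quadratic convex part the bound is $O(\delta+g^2/N^2)$. The second result concerns Ginzburg--Landau and conserved Swift--Hohenberg models in two and three dimensions, with potentials that are quadratic at infinity. With independent noise at the grid points, the flow converges under mesh refinement to the flow of a Gaussian-smoothed potential whose variance decays in time. For weak damping and strong noise it follows a regular path of smoothed minimizers to its end, whenever such a path exists. In both settings the gradient flow can remain trapped for the same initial states.
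\end{abstract}

\begin{keywords}
variational problem, second-order flow, global minimization, relative entropy, Gaussian continuation, Ginzburg--Landau energy, conserved Swift--Hohenberg model
\end{keywords}

\begin{MSCcodes}
35L71, 35R60, 65K10, 65M70, 90C26
\end{MSCcodes}

\section{Introduction}\label{sect:intro}
Ground states of phase-field models and of elastic media with impurities minimize energies of the form
\begin{equation}\label{eq:energy}
E(u)=\frac12\langle\cL u,u\rangle+\int_\Omega F(x,u)\,dx,
\end{equation}
where $\cL$ is symmetric and non-negative and the potential $F$ is not convex in $u$. We write $f=\partial_uF$. Such energies may have many local minimizers, and the outcome of a computation then depends on the dynamics used.

The standard choice is the gradient flow
\begin{equation}\label{eq:GF}
\partial_tu=-\cG(\cL u+f(x,u))
\end{equation}
with a mobility operator $\cG$. It can be stopped by wells of arbitrarily small depth. This pinning has been analyzed for wiggly energies \cite{ACJ,Menon} and for interfaces in periodic media \cite{FM}.

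The second-order flow
\begin{equation}\label{eq:SF}
\partial_{tt}u+\eta(t)\partial_tu=-\cG(\cL u+f(x,u))
\end{equation}
was developed as an alternative in \cite{CDILX,CDLX}. Chen, Liu, Xie, and Yuan \cite{CLXY} recently gave a linear, energy-stable discretization of it for the Ginzburg--Landau (GL) and conserved Swift--Hohenberg (CSH) models. In their CSH experiments, which start from independent random values at the grid points, the second-order flow sometimes ends at a lower energy than the gradient flow. That inertia helps to explore local minima is an old idea \cite{AGR}. However, the theorems of \cite{CDILX,CLXY} give subsequential convergence to some stationary point, and \cite{HJ} gives full convergence for analytic potentials and constant damping. None of these results compares the limiting energy with $\min E$.

This paper provides such comparisons. They rest on the fact that \eqref{eq:GF} removes grid-scale noise at once, while \eqref{eq:SF} retains it, with a variance proportional to $\exp(-\int_0^t\eta)$. The noise averages the force and is then gradually withdrawn by the damping. We prove two results, both for spatial discretizations on a periodic box with $N$ points per direction.

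Theorem~\ref{thm:main} is non-asymptotic. Let $d\ge2$ and $\cG=I$, and let $\cL$ be comparable to $I-\Delta$. Let $F=\Phi+w$, where $\Phi$ is convex with bounded curvature, $|w|\le\delta$, and $|\partial_uw|\le g$. Nothing is assumed about the dependence on $x$ or the number of wells. Start from a given profile plus thermal Gaussian noise of fixed amplitude in $u$ and $\partial_tu$, and use a subcritical, non-increasing, non-integrable damping. Then, up to powers of $\log N$, the expected final energy is within $O(\sqrt\delta+g/N)$ of the global minimum, and within $O(\delta+g^2/N^2)$ if the convex part is quadratic. For constant damping the time needed is logarithmic in $N$ and $1/\delta$. The gradient flow can retain an energy excess of order one.

Theorems~\ref{thm:limit} and~\ref{thm:path} allow deep wells and use independent grid values with zero initial velocity, as in \cite{CLXY}. They cover the GL and CSH operators for $d=2,3$, with smooth potentials that are quadratic at infinity. As $N\to\infty$, the solution converges weakly to a solution of \eqref{eq:SF} in which $F$ is replaced by a time-dependent Gaussian smoothing. Suppose that the smoothed energies have a continuous path of non-degenerate local minimizers. Then, for weak constant damping and strong noise, the flow ends at the end of that path, whatever the initial profile in a given bounded set. This yields the global minimizer of heterogeneous GL energies in a field of one sign. It also yields defect-free stripes for the CSH model near onset with a weak periodic template.

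Several of the ideas have precedents. Explicit Gaussian smoothing with decreasing variance is the diffusion equation, or continuation, method of global optimization \cite{HLS,MW,PKS}. It is used in \cite{JLGJ} to remove uniformly small perturbations, with fresh random samples at each step. Smoothing by an imposed oscillation is known in control theory as dither \cite{ZS}. Weak limits of semilinear hyperbolic systems with oscillating data were studied in \cite{MPT}, regularization by rough data for one-dimensional waves in \cite{BHR}, and symmetry restoration by short waves, at a physical level, in \cite{KLS}. Our proofs borrow the relative entropy method \cite{Yau}, the subtraction of the random linear wave \cite{BT}, and the Gaussian limit for dispersive lattice waves \cite{DKS}. What is new, to our knowledge, is the control of the final state of the unforced flow, including the late stage in which the noise becomes too weak to smooth the potential.

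Section~\ref{sect:setting} fixes the discretization. Section~\ref{sect:convex} proves the non-asymptotic bound, and Section~\ref{sect:smooth} derives and analyzes the smoothed flow. Section~\ref{sect:examples} contains examples and Section~\ref{sect:conclusion} concludes. Two computations are placed in the appendices.

\section{Discrete second-order flow and energy law}\label{sect:setting}
Let $\Omega=[0,L]^d$ be periodic, with Lebesgue measure normalized to total mass one, and let $\|\cdot\|$ be the $L^2$ norm. For odd $N\ge3$, let $\Omega_N$ be the uniform grid with $n=N^d$ points. We identify a grid function with its trigonometric interpolant, so that $\langle u,v\rangle=n^{-1}\sum_{x\in\Omega_N}u(x)v(x)$ for grid functions. Interpolation and Fourier truncation onto this space are denoted by $I_N$ and $P_N$. The argument $x$ is often omitted.

The discrete energy and flow are
\begin{gather}
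E_N(u)=\frac12\langle\cL u,u\rangle+\frac1n\sum_{x\in\Omega_N}F(x,u(x)),\notag\\
\partial_tu=v,\qquad \partial_tv=-\eta v-\cG\bigl(\cL u+I_Nf(u)\bigr).\label{eq:flow}
\end{gather}
We take either $\cG=I$, or $\cG=-\Delta$ on functions of zero mean. With $\langle a,b\rangle_*=\langle\cG^{-1}a,b\rangle$,
\begin{equation}\label{eq:law}
\frac d{dt}\Bigl(E_N(u)+\frac12\|v\|_*^2\Bigr)=-\eta\|v\|_*^2 .
\end{equation}
The strength of the initial noise is a parameter $\theta_0>0$. Throughout the paper,
\begin{equation}\label{eq:theta}
\theta(t):=\theta_0\exp\Bigl(-\int_0^t\eta(s)\,ds\Bigr).
\end{equation}
We write $a\simeq b$ if $a/b$ lies between two positive constants.

\section{Approach to the global minimum for nearly convex potentials}\label{sect:convex}
In this section, we show that the flow conserves an entropy and deduce that the mean pinning force is small.

\begin{assumption}\label{ass:convex}
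Let $d\ge2$ and $\cG=I$.
\begin{itemize}
\item[(i)] $\cL$ is a symmetric operator on grid functions with $a_-(I-\Delta)\le\cL\le a_+(I-\Delta)$, where $a_->0$.
\item[(ii)] $F=\Phi+w$, where both terms are $C^2$ in $u$ and, for some $\delta>0$,
\[
0\le\partial_u^2\Phi\le M,\qquad |w|\le\delta,\qquad|\partial_uw|\le g .
\]
\item[(iii)] $\eta\in C^1([0,\infty))$ is positive and non-increasing, $\int_0^\infty\eta=\infty$, and $\eta(0)<2\sqrt{a_-}$.
\end{itemize}
\end{assumption}

Condition (i) includes spectral and finite-difference operators. Condition (iii) includes small constants, and $\alpha/(t+t_0)$ for every $\alpha>0$ and large $t_0$. Constants in this section depend only on $d$, $L$, $a_\pm$, $M$, and $\eta(0)$.

Let $\xi,\xi'$ be independent grid functions with independent standard normal values. For a deterministic grid function $u^0$, the \emph{thermal data} are
\begin{equation}\label{eq:thermal}
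u(0)=u^0+\sqrt{\theta_0}\,N\cL^{-1/2}\xi,\qquad v(0)=\sqrt{\theta_0}\,N\xi'.
\end{equation}
The noise has a large mean energy, $\theta_0N^2$, but its mean square in $u$ is at most $C\theta_0\log N$.

\subsection{An entropy identity}
Let $u_c$ be the minimizer of $E_N$ for $w=0$. Translating by $u_c$ and adding a constant, we may write
\[
E_N(u)=\tfrac12\langle\cL u,u\rangle+V(u)+W(u),\qquad W(u)=\frac1n\sum_xw(x,u(x)),
\]
where $V$ is convex, $V(0)=0$, and $V'(0)=0$. Hence
\begin{equation}\label{eq:V}
0\le V(u)\le\langle V'(u),u\rangle,\qquad\|V'(u)\|\le M\|u\|.
\end{equation}
If $\Phi$ is affine in $u$, then $V=0$. Set
\[
\ell=\log N,\qquad\vartheta=\theta N^{2-d},\qquad Q(u,v)=\tfrac12\langle\cL u,u\rangle+\tfrac12\|v\|^2 .
\]
Let $\gamma_t$ be the Gaussian measure with density proportional to $e^{-Q/\vartheta(t)}$. Its mean energy is $n\vartheta=\theta N^2$, and the law of \eqref{eq:thermal} is a translate of $\gamma_0$. By the min--max principle, $\cL\le CN^2$, the operator $\cL$ has at most $CK^d$ eigenvalues below $K^2$ for $K\ge1$, and
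\begin{equation}\label{eq:trace}
\int\|u\|^2\,d\gamma_t=\vartheta\operatorname{tr}\cL^{-1}\le C\theta\ell .
\end{equation}

We use two standard facts about the relative entropy $S(\mu|\gamma)=\int\log(d\mu/d\gamma)\,d\mu$. The entropy inequality states that $\int Y\,d\mu\le S(\mu|\gamma)+\log\int e^Yd\gamma$. Talagrand's inequality \cite{Tal} states that, if $\gamma$ is Gaussian with covariance $\Sigma$, there is a coupling of $Y\sim\mu$ and $Z\sim\gamma$ with $\bE\|\Sigma^{-1/2}(Y-Z)\|^2\le2S(\mu|\gamma)$.

\begin{lemma}[Excess energy equals entropy]\label{lem:entropy}
Let $\mu_t$ be the law of $(u(t),v(t))$. Then
\[
\cF(t):=\bE\,Q(u(t),v(t))-n\vartheta(t)=\vartheta(t)\,S(\mu_t|\gamma_t)\ge0 .
\]
\end{lemma}

\begin{proof}
The vector field in \eqref{eq:flow} is $C^1$, grows at most linearly, and has divergence $-n\eta$. The differential entropy of $\mu_t$ therefore changes by $-n\int_0^t\eta$. By \eqref{eq:theta}, the same is true of $\gamma_t$, which is a Gaussian in $2n$ variables. The two differential entropies agree at $t=0$, hence at all times. It follows that $S(\mu_t|\gamma_t)=\int(Q/\vartheta)\,d(\mu_t-\gamma_t)$.
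\end{proof}

For $K\ge\sqrt{a_-}$, let $\Pi$ be the spectral projection of $\cL$ on $[0,K^2)$. Let $m$ be its rank, and put $\chi=I-\Pi$. Note that $\Pi=0$ when $K=\sqrt{a_-}$. Define
\[
c_K=\bE\langle\chi u,v\rangle,\qquad\cF_K=\bE\,Q(\chi u,\chi v)-(n-m)\vartheta .
\]

\begin{lemma}[Quadratic quantities]\label{lem:quadratic}
At every time,
\[
\bE\|\chi u\|^2\le C\Bigl(\theta\ell+\frac{\cF}{K^2}\Bigr),\qquad
|c_K|\le\frac\cF K+C\sqrt{\theta\ell\cF},\qquad
\cF_K\ge-2\sqrt{m\vartheta\cF}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:entropy} and Talagrand's inequality, we can write $(u,v)=(Z,Z')+(e,e')$ with $(Z,Z')\sim\gamma_t$ and $\bE Q(e,e')\le\cF$. The first bound then follows from \eqref{eq:trace}.

For the second, $\bE\langle\chi Z,Z'\rangle=0$ and $|\langle\chi e,e'\rangle|\le Q(e,e')/K$. The mixed terms are at most $\|Z\|\|e'\|$ and $\|\cL^{1/2}e\|\|\cL^{-1/2}Z'\|$. Since $\cL^{-1/2}Z'$ has the law of $Z$, \eqref{eq:trace} applies to both.

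Finally, Minkowski's inequality gives $\bE Q(\Pi u,\Pi v)\le(\sqrt{m\vartheta}+\sqrt\cF)^2$. Insert this into $\cF_K=\cF+m\vartheta-\bE Q(\Pi u,\Pi v)$.
\end{proof}

The last bound limits the energy that the short waves can hand over to the long ones.

\subsection{The mean pinning force}
In the next estimate, the slope $g$ appears only through $g/N$.

\begin{lemma}[Force estimate]\label{lem:force}
At every time, $X_K:=\bE\langle\chi u,W'(u)\rangle$ satisfies
\[
|X_K|\le C\Bigl(\delta+\frac gN\sqrt\cF\Bigr)\Bigl(\ell+\frac{\cF}{K^2\theta}\Bigr)^{1/2}+C\frac gN\sqrt{m\vartheta}.
\]
\end{lemma}

\begin{proof}
Choose $c>0$ with $cN^{-2}\le\frac12\cL^{-1}$. Let $\gamma'$ be the law of two independent centered Gaussian grid functions $\zeta$ and $y$, with covariance operators $c\vartheta N^{-2}I$ and $\vartheta(\cL^{-1}-cN^{-2})$. The values $\zeta(x)$ are then independent with variance $c\theta$, and $\zeta+y$ is distributed as the $u$-marginal of $\gamma_t$.

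Multiply $\gamma'$ by the density of the law of $u(t)$ with respect to that marginal, evaluated at $\zeta+y$. This gives a probability measure $\mu'$ with $S(\mu'|\gamma')\le\cF/\vartheta$, under which $\zeta+y$ has the law of $u(t)$. Expectations without subscript refer to $\mu'$. Talagrand's inequality for the two marginals gives
\begin{equation}\label{eq:marginals}
\bE\|\chi y\|^2\le C\Bigl(\theta\ell+\frac\cF{K^2}\Bigr),\qquad
\bE\|\Pi\zeta\|^2\le\frac C{N^2}(m\vartheta+\cF).
\end{equation}

Write $\chi u=\zeta+b-\Pi\zeta$ with $b=\chi y$. The last term contributes at most $g\,\bE\|\Pi\zeta\|$ to $|X_K|$, which is acceptable by \eqref{eq:marginals}. It remains to estimate the mean of
\[
Y=\frac1n\sum_xY_x,\qquad Y_x=(\zeta(x)+b(x))\,\partial_uw\bigl(x,\zeta(x)+y(x)\bigr).
\]
Under $\gamma'$ and given $y$, the $Y_x$ are independent. Gaussian integration by parts bounds their means by $C\delta(1+|b(x)|/\sqrt\theta)$. Since $|Y_x|\le g(|\zeta(x)|+|b(x)|)$, they are sub-Gaussian with variance parameter $Cg^2(\theta+b(x)^2)$. Thus, for $\lambda>0$,
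\[
\log\bE_{\gamma'}[e^{\pm\lambda Y}\,|\,y]\le\Psi(y):=C\lambda\delta\Bigl(1+\frac{\|b\|}{\sqrt\theta}\Bigr)+\frac{C\lambda^2g^2}n(\theta+\|b\|^2).
\]
Apply the entropy inequality to $\pm\lambda Y-\Psi(y)$ and use \eqref{eq:marginals}. With $A^2=\ell+\cF/(K^2\theta)$, we obtain
\[
|\bE Y|\le\frac{\cF}{\lambda\vartheta}+C\delta A+\frac{C\lambda g^2\theta}nA^2 .
\]
Minimizing over $\lambda$ and using $n\vartheta=\theta N^2$ proves the claim.
\end{proof}

\subsection{The final energy}
We can now state the main result of this section. Put
\[
\delta_N:=\delta+\frac{g^2\log^2N}{N^2}.
\]

\begin{theorem}[Approach to the global minimum]\label{thm:main}
Suppose that Assumption~\ref{ass:convex} holds, and let $u$ solve \eqref{eq:flow} with the data \eqref{eq:thermal}, where $\theta_0\ge\delta_N$. Let $R=\langle\cL(u^0-u_c),u^0-u_c\rangle$, and define $T$ by $\int_0^T\eta=\log(4N^2\theta_0/\delta_N)$. Then
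\[
\bE\sup_{t\ge T}\bigl(E_N(u(t))-\min E_N\bigr)\le C\delta_N\log^2N+C(R+\theta_0\log N)\Bigl(\frac{\delta_N}{\theta_0}\Bigr)^\beta .
\]
Here $\beta=1/2$ in general, and $\beta=1$ if $\Phi$ is affine in $u$. The constant $C$ depends only on $d$, $L$, $a_\pm$, $M$, and $\eta(0)$.
\end{theorem}

\begin{proof}
For fixed $K$, set $\cH_K=\cF+\bE V+\bE W+\frac\eta2c_K$. The flow gives
\[
\frac d{dt}\langle\chi u,v\rangle=\|\chi v\|^2-\langle\chi u,\cL u+V'(u)+W'(u)+\eta v\rangle .
\]
Combining this with \eqref{eq:law} and $\vartheta'=-\eta\vartheta$, we find
\begin{equation}\label{eq:virial}
\cH_K'=\eta\bigl(m\vartheta-\bE\|\Pi v\|^2-\cF_K\bigr)-\frac\eta2\bE\langle\chi u,V'(u)\rangle-\frac\eta2X_K+\frac{\eta'-\eta^2}2c_K .
\end{equation}
Define $t_j$ by $\theta(t_j)=4^{-j}\delta_N$, and $J$ by $2^{J-1}<N\le2^J$. Then $t_J\le T$. Let $j_0\ge0$ be a fixed integer. It is chosen in Step 2, independently of Step 1.

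\emph{Step 1: decay up to $t_{j_0}$.} Take $K=\sqrt{a_-}$, so that $\chi=I$, $m=0$, and $\cF_K=\cF$. On $[0,t_{j_0}]$ we have $|W|\le\delta\le C\theta$. Moreover $\eta/(2K)\le\eta(0)/(2K)<1$. By Lemma~\ref{lem:quadratic} and \eqref{eq:V}, we can therefore choose $C_1$ so that $\cH=\cH_K+C_1\theta\ell$ satisfies
\[
\cH\simeq\cF+\theta\ell,\qquad\cH\ge\bE V .
\]
Since $\theta'=-\eta\theta$, \eqref{eq:virial} and \eqref{eq:V} give
\[
\cH'\le-\eta\bigl(\cH-\tfrac12\bE V\bigr)+\eta\delta+\tfrac\eta2|X_K|+\tfrac12|\eta'||c_K| .
\]
By Lemma~\ref{lem:force} and $\cH\ge c\theta$,
\[
\delta+|X_K|\le C\Bigl(\frac\delta\theta+\frac g{N\sqrt\theta}\Bigr)\cH\le C\sqrt{\delta_N/\theta}\;\cH .
\]
Hence $(\log\cH)'\le-\beta\eta+C\eta\sqrt{\delta_N/\theta}+C|\eta'|$. The last two terms have bounded integrals over $[0,t_{j_0}]$. Since $\cF(0)=R/2$, we conclude that
\begin{equation}\label{eq:step1}
\cF(t)+\bE V(u(t))\le C(R+\theta_0\ell)\bigl(\theta(t)/\theta_0\bigr)^\beta,\qquad t\le t_{j_0}.
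\end{equation}

\emph{Step 2: no substantial growth up to $t_J$.} Put
\[
U=\cF+\bE V+\bE W+2\delta_N\ell^2,\qquad\text{so that}\qquad U\ge\cF+\delta_N\ell^2 .
\]
For $j_0\le j<J$ and $t\in[t_j,t_{j+1}]$, take $K=2^j$. This is admissible if $2^{j_0}\ge\sqrt{a_-}$. Then $K^2\theta\simeq\delta_N$. Because $d\ge2$ and $K\le N$,
\[
m\vartheta\le CK^2\theta\,(K/N)^{d-2}\le C\delta_N .
\]
We also have $g/N\le\sqrt{\delta_N}/\ell$ and $\delta_N\ell+\sqrt{\delta_N\cF}\le2U/\ell$. Lemmas~\ref{lem:quadratic} and~\ref{lem:force} therefore yield
\[
m\vartheta-\cF_K+|X_K|\le C\Bigl(\delta_N\sqrt\ell+\sqrt{\delta_N\cF}+\frac\cF\ell\Bigr)\le\frac{CU}\ell .
\]
Lemma~\ref{lem:quadratic} also gives $\bE\|\chi u\|^2\le C4^{-j}U$ and $\bE\|u\|^2\le CU$. With \eqref{eq:V}, it follows that
\[
|c_K|+|\bE\langle\chi u,V'(u)\rangle|\le C2^{-j}U .
\]
In particular, $U_j:=U+\frac\eta2c_K=(1+O(2^{-j}))U$. Fix $j_0$ so large that the error term is at most $1/2$ in absolute value. Then \eqref{eq:virial} gives
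\[
(\log U_j)'\le C\eta/\ell+C2^{-j}(\eta+|\eta'|).
\]
The integral of $\eta$ over $[t_j,t_{j+1}]$ is $\log4$. Hence $U(t_{j+1})\le U(t_j)\exp(C/\ell+C2^{-j})$. Since $J\le C\ell$, the product of these factors is bounded. Together with \eqref{eq:step1}, this shows that
\[
U(t_J)\le C\delta_N\ell^2+C(R+\theta_0\ell)(\delta_N/\theta_0)^\beta .
\]
If $J\le j_0$, the same bound follows from \eqref{eq:step1} alone.

\emph{Step 3: later times.} At $t_J$ the thermal energy is $n\vartheta=\theta N^2\le\delta_N$. Thus the mean of $E_N(u)+\frac12\|v\|^2$ at that time is at most $U(t_J)$. By \eqref{eq:law}, this total energy bounds $E_N(u(t))$ for all later $t$, along every trajectory. Since $\min E_N\ge-\delta$, the proof is complete.
\end{proof}

\section{The smoothed flow and Gaussian continuation}\label{sect:smooth}
We now drop the requirement that the wells be shallow. Let $d\in\{2,3\}$, and consider
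\[
\text{GL:}\quad\cL=-\Delta,\ \ \cG=I;\qquad\qquad\text{CSH:}\quad\cL=(\Delta+1)^2,\ \ \cG=-\Delta .
\]
The energy space $X$ is periodic $H^1$ in the first case and zero-mean periodic $H^2$ in the second. Constants in this section may depend on the model but never on $N$.

\begin{assumption}\label{ass:smooth}
$F$ is smooth, and periodic in $x$. There is $\Lambda>0$ such that $p(x,u):=f(x,u)-\Lambda u$ and each of its derivatives are bounded.
\end{assumption}

This covers quartic potentials after the customary quadratic truncation for large $|u|$. Put $\cA=\cL+\Lambda$ and $\|u\|_X^2=\langle\cA u,u\rangle$. A critical point of $E$ is called a \emph{non-degenerate minimizer} if its Hessian is coercive on $X$. It need not be a global minimizer.

Let $\xi$ have independent values with a common law of mean zero, variance one, and finite third absolute moment. For $u^0\in X$, let $u_N$ solve \eqref{eq:flow} with
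\begin{equation}\label{eq:iid}
u_N(0)=P_Nu^0+\sqrt{2\theta_0}\,\xi,\qquad\partial_tu_N(0)=0 .
\end{equation}
In the CSH case the datum is projected to zero mean. With $Z$ standard normal, set $F_\theta(x,u)=\bE F(x,u+\sqrt\theta Z)$, and define $f_\theta$, $p_\theta$, and $E_\theta$ accordingly. The \emph{smoothed flow} is
\begin{equation}\label{eq:smoothed}
\partial_{tt}\bar u+\eta\,\partial_t\bar u=-\cG\bigl(\cL\bar u+f_{\theta(t)}(\bar u)\bigr),\qquad\bar u(0)=u^0,\quad\partial_t\bar u(0)=0 .
\end{equation}

\subsection{Basic estimates}
Let $\omega_k^2$ be the symbol of $\cG\cA$. The mode $k=0$ is omitted in the CSH case. For a time-dependent function $y$, define
\[
|y|_s^2=\sum_k(1+|k|)^{2s}\bigl(|\hat y_k|^2+\omega_k^{-2}|\partial_t\hat y_k|^2\bigr).
\]
In both models, the symbols of $\omega^{-1}$ and $\cG\omega^{-1}$ are $O((1+|k|)^{-1})$. If $\eta\ge0$ and $\partial_{tt}y+\eta\partial_ty+\cG\cA y=\cG h_1+h_2$, then differentiating $|y|_s^2$ gives
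\begin{equation}\label{eq:linear}
|y(t)|_s\le|y(0)|_s+C\int_0^t\bigl(\|h_1\|_{H^{s-1}}+\|h_2\|_{H^{s-1}}\bigr)\,dt'.
\end{equation}
Since $p_\theta$ is Lipschitz, \eqref{eq:smoothed} has a unique global solution with $|\bar u|_1$ locally bounded. In the CSH case, \eqref{eq:linear} with $s=2$ then shows that the solution remains in the energy space.

\begin{lemma}[Aliasing]\label{lem:alias}
For grid functions $u$, uniformly in $\theta\ge0$,
\[
\|I_Np_\theta(u)-p_\theta(u)\|_{H^{-1}}+|E_N(u)-E(u)|\le C(1+\|u\|_{H^1})/N .
\]
\end{lemma}

\begin{proof}
An integral over $\Omega$ is the average, over shifts $h$ in one cell, of the means over $\Omega_N+h$. A shifted grid function is again a grid function, and $\|u(\cdot+h)-u\|\le C\|u\|_{H^1}/N$. Apply this to $F-\Lambda u^2/2$, and to $\phi\,p_\theta(u)$ with a grid function $\phi$. For a general test function, use also $\|\phi-P_N\phi\|\le C\|\phi\|_{H^1}/N$.
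\end{proof}

The noise is carried by the field
\begin{equation}\label{eq:z}
z_N(t,x)=\sqrt{2\theta(t)}\sum_{y\in\Omega_N}\Gamma_t(x-y)\xi(y),\qquad\Gamma_t(x)=\frac1n\sum_{k\ne0}\cos(\omega_kt)e^{ik\cdot x},
\end{equation}
where $k$ runs over the grid modes. It satisfies
\[
(\partial_{tt}+\eta\partial_t+\cG\cA)z_N=-\Bigl(\frac{\eta'}2+\frac{\eta^2}4\Bigr)z_N,\qquad\|z_N\|_{H^s}\le\sqrt{2\theta}\,\|\xi\|_{H^s}.
\]
Moreover, $\bE\|\xi\|_{H^{-1}}^2\le Cn^{-1}\sum_k(1+|k|)^{-2}\to0$.

\begin{lemma}[Dispersion]\label{lem:dispersion}
For each $T$, $\int_0^T\sum_{x\in\Omega_N}\Gamma_t(x)^4\,dt\le C_TN^{-1/4}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:dispersion}.
\end{proof}

\subsection{Convergence under mesh refinement}
\begin{theorem}[Smoothed limit]\label{thm:limit}
Suppose that Assumption~\ref{ass:smooth} holds and that $\eta\in C^1([0,\infty))$ is non-negative. Then, for each $T$ and as $N\to\infty$,
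\[
\bE\sup_{t\le T}|u_N-z_N-\bar u|_0\to0,\qquad\bE\sup_{t\le T}\|u_N-\bar u\|_{H^{-1}}\to0 .
\]
\end{theorem}

\begin{proof}
Let $\bar u_N=P_N\bar u$ and $e=u_N-z_N-\bar u_N$. Then $|e(0)|_0\le C\|\xi\|_{H^{-1}}$. Introduce the bounded grid function
\[
Y=I_N\bigl(p(\bar u_N+z_N)-p_\theta(\bar u_N)\bigr).
\]
Since $p$ is Lipschitz, Lemma~\ref{lem:alias} gives
\[
\|I_Np(u_N)-P_Np_\theta(\bar u)\|_{H^{-1}}\le C\|e\|+\|Y\|_{H^{-1}}+C/N .
\]
By \eqref{eq:linear} and Gronwall's inequality, it suffices to show that $\bE\int_0^T\|Y\|_{H^{-1}}dt\to0$. As $Y$ is bounded in $L^2$, we need only consider each Fourier coefficient separately.

The covariance of $z_N$ is $2\theta\varrho_t$, where $\varrho_t(x)=n^{-1}\sum_{k\ne0}\cos^2(\omega_kt)e^{ik\cdot x}$. We have
\[
\sum_x\Gamma_t(x)^2\le1,\qquad\sum_x\varrho_t(x)^2\le1,\qquad2\varrho_t(0)=1-n^{-1}+\Gamma_{2t}(0).
\]
The product $Y(x)Y(x')$ is a deterministic function of $(z_N(x),z_N(x'))$ with bounded derivatives up to order three. Replace the variables $\xi(y)$ by normal ones, one at a time. By Taylor's formula, this changes the mean of the product by at most $C\sum_y|\Gamma_t(y)|^3$. Next replace the resulting Gaussian pair by two independent normal variables of variance $\theta$, for which the mean is zero. The error is at most a constant times the difference of the covariance matrices. Therefore
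\[
|\bE\,Y(x)Y(x')|\le C\Bigl(\sum_y|\Gamma_t(y)|^3+|\Gamma_{2t}(0)|+n^{-1}+|\varrho_t(x-x')|\Bigr).
\]
Averaging over $x,x'$ and using the Cauchy--Schwarz inequality, we get
\[
\bE|\hat Y_k|^2\le C\Bigl(\sum_y\Gamma_t(y)^4\Bigr)^{1/2}+C\Bigl(\sum_y\Gamma_{2t}(y)^4\Bigr)^{1/4}+Cn^{-1/2}.
\]
The integral of the right-hand side over $[0,T]$ tends to zero by Lemma~\ref{lem:dispersion}.
\end{proof}

For the gradient flow, no fixed amount of this noise leads out of a well.

\begin{proposition}[Trapping of the gradient flow]\label{prop:GF}
Suppose that Assumption~\ref{ass:smooth} holds and that $u^0$ is a non-degenerate minimizer of $E$. Let $y_N$ solve $\partial_ty_N=-\cG(\cL y_N+I_Nf(y_N))$ with $y_N(0)=u_N(0)$ from \eqref{eq:iid}. For all $\theta_0,\rho>0$, the probability that $\limsup_{t\to\infty}\|y_N(t)-u^0\|_X\le\rho$ tends to one as $N\to\infty$.
\end{proposition}

\begin{proof}
We may take $\rho$ small, so that $E(u)-E(u^0)\simeq\|u-u^0\|_X^2$ on the closed ball of radius $\rho$. For $t\le1$, the symbols give $\|\cG e^{-t\cG\cA}h\|_X\le Ct^{-2/3}\|h\|$. Since $p$ is bounded,
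\[
\|y_N(t)-e^{-t\cG\cA}y_N(0)\|_X\le Ct^{1/3}.
\]
For fixed $t>0$, the noise in $e^{-t\cG\cA}y_N(0)$ has mean square $O(1/n)$ in $X$. Choosing $t$ small and then $N$ large, we can thus make $\|y_N(t)-u^0\|_X$ an arbitrarily small fraction of $\rho$, with probability tending to one. The energy $E_N$ is non-increasing along the flow and differs from $E$ by $O(1/N)$ on the ball. Hence $y_N$ cannot reach the boundary of the ball afterwards.
\end{proof}

\subsection{Selection of the final state}
A \emph{regular continuation path} is a continuous map $[0,\infty)\ni\theta\mapsto u_\theta\in X$ such that each $u_\theta$ is a non-degenerate minimizer of $E_\theta$. We denote its value at $\theta=0$ by $u^\ast$. Since
\begin{equation}\label{eq:heat}
\|\partial_u^jp_\theta\|_\infty\le C_j\min\{1,\theta^{-j/2}\},\qquad\partial_\theta p_\theta=\tfrac12\partial_u^2p_\theta ,
\end{equation}
the energy $E_\theta$ is uniformly convex for large $\theta$. There is therefore at most one such path.

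\begin{theorem}[Convergence to the end of the path]\label{thm:path}
Suppose that Assumption~\ref{ass:smooth} holds and that a regular continuation path exists. There is $\eta_0>0$, and for every $R$ there is $\theta_R$, with the following property. Let $\eta\in(0,\eta_0]$ be constant, $\theta_0\ge\theta_R$, and $\|u^0\|_X\le R$. Then, with probability tending to one as $N\to\infty$, the solution of \eqref{eq:flow} with the data \eqref{eq:iid} satisfies
\[
\limsup_{t\to\infty}\bigl(\|u_N(t)-u^\ast\|+|E_N(u_N(t))-E(u^\ast)|\bigr)\le C/N .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the smoothed flow tends to $u^\ast$.} Constants in this step are independent of $\eta$, $\theta_0$, and $R$. Since $X\subset L^6$, the implicit function theorem shows that the path is $C^2$. Let $D=\theta\partial_\theta$. Differentiating $E_\theta'(u_\theta)=0$ and using \eqref{eq:heat}, we obtain
\[
\|u_\theta\|_X\le C,\qquad\|Du_\theta\|_X+\|D^2u_\theta\|_X\le C\min\{1,\theta\}.
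\]
Put $e=\bar u-u_{\theta(t)}$ and
\[
\begin{aligned}
V_\theta(e)&=E_\theta(u_\theta+e)-E_\theta(u_\theta)\\
&=\frac12\|e\|_X^2+\int_\Omega\int_0^1(1-s)\,\partial_up_\theta(u_\theta+se)\,e^2\,ds\,dx .
\end{aligned}
\]
Then $\partial_{tt}e+\eta\partial_te+\cG V_\theta'(e)=b$, where $b=\eta^2(D-D^2)u_\theta$. The quantity
\[
\cH=\tfrac12\|\partial_te\|_*^2+V_\theta(e)+\tfrac\eta2\langle e,\partial_te\rangle_*
\]
satisfies
\[
\cH'+\eta\cH=\eta\bigl[V_\theta(e)-\tfrac12\langle V_\theta'(e),e\rangle-DV_\theta(e)\bigr]+\langle b,\partial_te+\tfrac\eta2e\rangle_* .
\]
By \eqref{eq:heat}, the bracket is at most $C\theta^{-1/2}\|e\|_X^2$ for all $e$. It is also at most $C(\|e\|_X+\theta)\|e\|_X^2$.

Fix $\theta_1$ large and then $\eta_0$ small. There is $\rho>0$ such that $\cH\simeq\|e\|_X^2+\|\partial_te\|_*^2$ whenever $\theta\ge\theta_1$ or $\|e\|_X\le\rho$. Here we use the uniform non-degeneracy of the path on $[0,\theta_1]$. While $\theta\ge\theta_1$, we have $\cH'\le-\frac\eta2\cH+C\eta^3$. At the time $t_1$ with $\theta(t_1)=\theta_1$, this gives
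\[
\cH(t_1)\le C(1+R^2)(\theta_1/\theta_0)^{1/2}+C\eta^2 .
\]
For $t\ge t_1$, as long as $\|e\|_X\le\rho$ and after decreasing $\rho$ if necessary,
\[
\cH'\le\eta\bigl(C\theta-\tfrac12\bigr)\cH+C\eta^3\theta^2 .
\]
Since $\int_{t_1}^\infty\eta\theta\,dt=\theta_1$, it follows that $\cH(t)\le C(\cH(t_1)+\eta^2)\sqrt{\theta(t)}$. For small $\eta_0$ and large $\theta_R$, this bound keeps $\|e\|_X<\rho$ for all $t\ge t_1$. Hence $|\bar u(t)-u^\ast|_0\to0$.

\emph{Step 2: the discrete flow stays near $u^\ast$.} Now fix $\eta$, $\theta_0$, and $u^0$. We may assume $\|\xi\|\le2$, by the law of large numbers. Redefine $e=u_N-z_N-u^\ast$. For constant damping, the linear flow of $\cG\cA$ decays exponentially. Since $p$ is bounded, $|e(t)|_1\le C$ for all $t$ and $N$.

With $\mathcal B=\cG E''(u^\ast)$, we have $\partial_{tt}e+\eta\partial_te+\mathcal Be=\cG h+\frac{\eta^2}4z_N$, where
\[
h=p(u^\ast)+\partial_up(u^\ast)e-I_Np(u^\ast+e+z_N).
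\]
The Taylor remainder of $p$ is at most $C|e|^{5/3}$, and $L^{6/5}\subset H^{-1}$. Together with Lemma~\ref{lem:alias}, this gives
\[
\|h\|_{H^{-1}}\le C\bigl(\|e\|^{5/3}+\sqrt\theta+1/N\bigr).
\]

The operator $\mathcal B$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_*$. Its damped flow therefore decays exponentially in the norm $\|\mathcal B^{s/2}e\|_*+\|\mathcal B^{(s-1)/2}\partial_te\|_*$. Take $s=0$ for GL and $s=1/3$ for CSH. The forms of $\mathcal B$ and $\cG\cA$ are comparable, so by interpolation and duality this norm is equivalent to $|e|_0$. Thus, for $t\ge T$,
\[
|e(t)|_0\le Ce^{-c(t-T)}|e(T)|_0+C\int_T^te^{-c(t-t')}\Bigl(|e|_0^{5/3}+\sqrt\theta+\frac1N\Bigr)dt'.
\]
Choose $T$ large. By Step 1 and Theorem~\ref{thm:limit}, $|e(T)|_0+\sqrt{\theta(T)}$ is then as small as we wish, with probability tending to one. A continuity argument shows that $|e|_0$ stays small. Taking upper limits and absorbing the superlinear term gives $\limsup_t|e(t)|_0\le C/N$. Since $z_N(t)\to0$, the bound on $\|u_N-u^\ast\|$ follows.

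By \eqref{eq:law} and the invariance principle, every limit point $u$ of $u_N(t)$ is a critical point of $E_N$. Subtracting the equations for $u$ and $u^\ast$ and testing with $u-u^\ast$ gives $\|u-u^\ast\|_X^2\le C\|u-u^\ast\|\le C/N$. The bound on the energy now follows from Lemma~\ref{lem:alias}.
\end{proof}

\section{Examples}\label{sect:examples}
\subsection{Ginzburg--Landau type models}
\begin{example}[Comparison with the gradient flow]
Let $d\ge2$ and $\cL=I-\Delta_h$, with the standard finite-difference Laplacian. Take
\[
F=N^{-1}\cos(2Nu),\qquad u^0\equiv1,\qquad\eta=1,\qquad\theta_0=\log^{-3}N .
\]
Assumption~\ref{ass:convex} holds with $a_-=4/\pi^2$, $\delta=1/N$, and $g=2$. For large $N$, Theorem~\ref{thm:main} bounds the expected final energy excess by $CN^{-1}\log^3N$.

By \eqref{eq:trace}, the values of $u(0)$ have variance $O(\log^{-2}N)$. Hence $u(0)\ge3/4$ on the whole grid with probability tending to one. A constant $b\in[1/2,3/4]$ with $\sin(2Nb)=1$ is a subsolution of the discrete gradient flow. Started from the same $u(0)$, that flow stays above $1/2$ forever, and its energy excess is at least $1/8-2/N$.
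\end{example}

\begin{example}[Deep wells]
Take the GL operators and $F=\frac12u^2-a\cos u$ with $a>0$. Then $F_\theta=\frac12(u^2+\theta)-ae^{-\theta/2}\cos u$. Thus $u_\theta\equiv0$ is a regular continuation path, and it ends at the global minimizer. For large $a$ there are other constant non-degenerate minimizers. Let $u^0$ be one of them. The gradient flow stays near $u^0$ by Proposition~\ref{prop:GF}. Under the conditions of Theorem~\ref{thm:path}, the second-order flow ends within $C/N$ of $0$.
\end{example}

\begin{example}[Heterogeneous GL energy in a field]
Take the GL operators, and let $F=\Psi(x,u)-h(x)u$ satisfy Assumption~\ref{ass:smooth}. Suppose that $\Psi$ is even in $u$, that $\partial_u^2\Psi$ is non-decreasing in $|u|$, and that $0\le h\not\equiv0$. This includes suitably truncated double wells $(u^2-b(x))^2/(4\varepsilon^2)$ with any smooth $b$. We claim that the global minimizers of $E_\theta$ form a regular continuation path. Theorem~\ref{thm:path} then applies with $u^\ast$ the global minimizer of $E$.

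Gaussian convolution preserves symmetric unimodality. Applying this to $\Lambda-\partial_u^2\Psi$, we see that $\psi=\partial_u\Psi_\theta$ is odd, and convex for $u\ge0$. We now argue in the classical way; compare \cite{BO}. If $u$ minimizes $E_\theta$, so does $|u|$, which is positive by the strong maximum principle. Since $h\not\equiv0$, it follows that $u>0$.

Let $c=\psi(u)/u$, so that $(-\Delta+c)u=h$. Testing with the principal eigenfunction shows that $-\Delta+c$ is positive definite. Convexity gives $\partial_u\psi(u)\ge c$, so $u$ is non-degenerate. It also gives $(\psi(u)-\psi(v))/(u-v)\ge c$ for $v>0$, so $u$ is the only positive critical point. Continuity in $\theta$ follows from the implicit function theorem in $H^2$.
\end{example}

\subsection{The CSH model}
\begin{example}[Removal of defects]\label{ex:CSH}
Take the CSH operators, $L\in2\pi\mathbb N$, and
\[
F(x,u)=\Psi(u)-\frac\sigma2u^2-\nu\sigma^{3/2}u\cos x_1 .
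\]
Here $\Psi$ is smooth and even, it equals $u^4/4$ on $[-1,1]$, and $\Psi''$ is non-decreasing in $|u|$ and eventually constant. The last term is a template of relative strength $\nu>0$, which may be arbitrarily small.

Appendix~\ref{app:CSH} shows that there is $\sigma_0(\nu)>0$, independent of $L$, such that a regular continuation path exists for $0<\sigma\le\sigma_0$. Its end point depends only on $x_1$, is $2\pi$-periodic, and satisfies
\[
u^\ast=A\cos x_1+O(\sigma^{3/2}),\qquad\tfrac34A^3-\sigma A=\nu\sigma^{3/2},\quad A>0 .
\]
Under the conditions of Theorem~\ref{thm:path}, the second-order flow therefore ends within $C/N$ of this stripe state, whatever defects $u^0$ contains. The admissible damping and noise strength may depend on $L$. We do not claim that $u^\ast$ is a global minimizer.
\end{example}

\section{Conclusion}\label{sect:conclusion}
We have shown that random initial data let a second-order flow leave local minimizers that trap the gradient flow. For nearly convex potentials and thermal data, the final energy is close to the global minimum. For independent grid values and fine meshes, weakly damped flows with strong noise carry out Gaussian continuation whenever a regular path exists.

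The results are for continuous time, and they do not give global minimization for arbitrary potentials. Nor do they account for the particular computations in \cite{CLXY}, whose singular damping $\alpha/t$ and stabilization remove short waves quickly. It remains to design energy-stable schemes that preserve the effect at large time steps, and to treat continuation paths with bifurcations.

\appendix
\section{Proof of Lemma~\ref{lem:dispersion}}\label{app:dispersion}
The kernel $\Gamma_t$ is the real part of $\widetilde\Gamma_t=n^{-1}\sum_{k\ne0}e^{i\omega_kt+ik\cdot x}$. Expand $\sum_x|\widetilde\Gamma_t(x)|^4$. Integrate it against a non-negative function that is at least one on $[0,T]$ and whose Fourier transform is supported in $[-1,1]$. This gives
\[
\int_0^T\sum_x\Gamma_t^4\,dt\le\frac{C_T}{n^3}\,\#\bigl\{k^1+k^2\equiv k^3+k^4:\ |\omega_{k^1}+\omega_{k^2}-\omega_{k^3}-\omega_{k^4}|\le1\bigr\},
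\]
where $\equiv$ denotes equality up to aliasing.

Fix $k^3$ and $k^4$. Then $k^2=Nb-k^1$, where $b$ takes a bounded number of bounded values. We have $\omega_k=|k|^q+O(N^{q-1})$, with $q=1$ for GL and $q=3$ for CSH. Hence $\kappa=k^1/N$ satisfies $|h(\kappa)-h_0|\le C/N$ for a constant $h_0$, where
\[
h(\kappa)=|\kappa|^q+|b-\kappa|^q .
\]
Since $h$ is Lipschitz on bounded sets, the number of such $k^1$ is at most $Cn$ times the volume of $\{|\kappa|\le C:|h-h_0|\le C'/N\}$.

The second term of $h$ is convex. On bounded sets, the first satisfies
\[
\partial_1^2|\kappa|^q\ge q|\kappa|^{q-4}\kappa_2^2\ge c\kappa_2^2 .
\]
Each line in the direction $\kappa_1$ therefore meets the set in a length of at most $C\min\{1,N^{-1/2}/|\kappa_2|\}\le CN^{-1/4}|\kappa_2|^{-1/2}$. The volume is thus $O(N^{-1/4})$. Summing over $k^3$ and $k^4$ completes the proof.

\section{The continuation path in Example~\ref{ex:CSH}}\label{app:CSH}
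Constants here depend on $\nu$ and $\Psi$, but not on $\sigma$ or $L$. For $\theta\ge\sigma/2$ and small $\sigma$,
\[
\Psi_\theta''(u)\ge\Psi_{\sigma/2}''(0)=\tfrac32\sigma+O(e^{-c/\sigma})>\sigma .
\]
In this range, $E_\theta$ has a unique critical point, which is a non-degenerate minimizer and depends continuously on $\theta$. It therefore suffices to construct the path on $[0,\sigma]$.

For $\theta\le\sigma$ and $|u|\le1/2$, we have $\Psi_\theta'(u)=u^3+3\theta u+O(e^{-c/\sigma})$ in $C^1$. Let $s=\sigma-3\theta$. Let $A$ be the unique positive root of $\frac34A^2-s=\nu\sigma^{3/2}/A$. Then $A\simeq\sqrt\sigma$ and $\frac34A^2-s\ge c\sigma$.

Suppose that $u=A\cos x_1+O(\sigma)$ uniformly. The Hessian of $E_\theta$ at $u$ is then
\[
\|(\Delta+1)\phi\|^2+\bigl(\tfrac32A^2-s+O(\sigma^{3/2})\bigr)\|\phi\|^2+\tfrac32A^2\int_\Omega\phi^2\cos2x_1\,dx .
\]
Write $\phi=\phi_1+\phi_2$, where $\phi_1$ contains the modes with $|k|\le3/2$. At most one of $k\pm2e_1$ lies in this ball, so $\int\phi_1^2\cos2x_1\ge-\frac12\|\phi_1\|^2$. Also $\|(\Delta+1)\phi_2\|\ge\|\phi_2\|$, and the mixed term is at most $\frac12\|\phi_2\|^2+\frac92A^4\|\phi_1\|^2$ in absolute value. For small $\sigma$, the Hessian is therefore at least $c\sigma\|\phi\|^2$. It is then coercive on $X$, and its inverse has norm $O(1/\sigma)$ from $L^2$ to $H^2$.

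The function $\tilde u=A\cos x_1-\frac1{256}A^3\cos3x_1$ solves the Euler--Lagrange equation up to an error $O(\sigma^{5/2})$. Work in the space of zero-mean $2\pi$-periodic functions of $x_1$, where $H^2\subset L^\infty$. On an $H^2$ ball of radius $C\sigma^{3/2}$ about $\tilde u$, the nonlinear remainder has Lipschitz constant $O(\sigma^2)$. The contraction principle gives a critical point $u_\theta=\tilde u+O(\sigma^{3/2})$ that is continuous in $\theta$. By the Hessian bound, it is a non-degenerate minimizer in $X$.

\end{document}
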